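# Short Proofs of the Regret Bounds for Online Resource Allocation with Hard Server Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and You analyze bandit policies that assign tasks to $J$ servers with hard capacities over $N$ rounds. Their most general theorem bounds the Bayesian regret of Thompson sampling for $M$ heterogeneous customers. We prove it from the Cauchy–Schwarz inequality and a counting argument, with no confidence bounds, tail estimates, or flow decomposition. The proof gives the smaller bound $\sqrt{2JN}+\frac{J-1}{2}\sqrt{JN/M}$ and allows any prior. We also derive their gap-dependent and worst-case theorems for UCB with cumulative tracking from a single estimate, without a case analysis. All four theorems in their main text are recovered with constants at least as good.

**Keywords:** capacity constraints, Thompson sampling, Bayesian regret, cumulative tracking

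## 1 Introduction

A service platform that learns the quality of its servers spends capacity on every observation. A linear program (LP) can recommend what fraction of the work each server should receive, but each task must go to one server, and a full server cannot accept it. The platform therefore learns from assignments that differ from those it planned. A regret analysis has to account for both the reward and the information lost in this way.

Wang and You (henceforth WY) carry out such an analysis for two policies. We take as their main theorem the bound for Thompson sampling with $M$ heterogeneous customers (WY, Theorem 4):

$$
\mathrm{BayesRegret}_M(N)\le\left(6\sqrt J+12\sqrt{J\log J}\right)\sqrt N+3(J-1)\sqrt{\frac{JN}{M}}. \tag{1}
$$

Their Theorem 3 is the case $M=1$. Their Theorems 1 and 2 concern a UCB policy for homogeneous tasks. We reprove all four for the same algorithms and keep their numbering.

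### 1.1 Main contributions

First, we remove confidence bounds from the proof of (1). WY introduce an auxiliary upper confidence index and import two estimates for it from Ferreira et al. (2018). They then pass from planned to realized assignments twice, once for the rewards and once for the index. We work with the realized assignment throughout. One elementary inequality (Lemma 4) covers both the lost reward and the lost information, and its terms are summed by telescoping.

Second, we count redirected tasks directly (Lemma 5). WY build a multigraph of redirections, prove it acyclic, compute its divergences, and decompose it into paths. We need only the set of servers that are full at one moment.

Third, we obtain both UCB theorems from one estimate (Lemma 3). Evaluating it at the reward gap gives Theorem 1, and integrating it gives Theorem 2. Three short lemmas replace Lemmas 10–19 of WY, and they include a proof of the tracking bound that WY cite.

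No lemma of WY is assumed. The only tail bound we use is Hoeffding's inequality, and only for UCB.

### 1.2 Related work

**Thompson sampling through confidence bounds.** The proof in WY follows Ferreira et al. (2018) and the decomposition of Russo and Van Roy (2014). Estimates that avoid a factor $\sqrt{\log N}$ on this route go back to Bubeck and Liu (2013), who use a deviation inequality from the analysis of MOSS and several tail integrals.

**Thompson sampling through potentials.** Russo and Van Roy (2016) charge regret to changes in the posterior of the optimal action. The square-root potential used below, and the resulting bound $\sqrt{2JN}$ without capacities, come from Lattimore and Szepesvári (2019). Bubeck and Sellke (2019) use related potentials for semi-bandits. Qin et al. (2022) let the action distribution differ from the posterior, at the cost of a Hellinger distance. Lemma 4 is a scalar version of these ideas. It allows a fractional optimum, and its mismatch terms sum to a total variation distance, which the probability of a redirection controls.

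**Greedy allocation and tracking.** Our UCB argument adapts the exchange argument of Kveton et al. (2014) for polymatroid semi-bandits. Lemma 1 is one half of Theorem 6 of Degenne et al. (2020). We prove it with the averaging invariant known from cup games (Dietz and Sleator, 1987; Adler et al., 2003). Separating the target loss from the tracking loss follows WY.

### 1.3 Organization

Section 2 fixes the homogeneous model. Sections 3 and 4 state the algorithms and theorems, and Section 5 concludes. Appendix A proves the UCB bounds. Appendix B proves the main theorem and is independent of Appendix A.

## 2 Homogeneous Model and Regret Benchmark

There are $N$ tasks and $J\ge2$ servers; with one server the regret is zero. The capacities $c_j\ge1$ are integers with $\sum_jc_j>N$. A server is *exhausted* once it has received $c_j$ tasks and is *available* until then.

In round $n$ the platform chooses an available server $j_n$ and sees $X^n_{j_n}$. The rewards $X^n_j$ are independent Bernoulli variables with unknown means $r_j$. Let $N^n_j$ count the assignments to $j$ in the first $n$ rounds.

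Write $\mathcal S(\boldsymbol u)=\{\boldsymbol p:0\le p_j\le u_j,\ \sum_jp_j=1\}$ and $\mu_j=c_j/N$. The benchmark and the regret are

$$
R^*=N\max_{\boldsymbol p\in\mathcal S(\boldsymbol\mu)}\langle\boldsymbol p,\boldsymbol r\rangle,
\qquad
\mathrm{Regret}(N,\boldsymbol r)=R^*-\mathbb E\sum_{n=1}^NX^n_{j_n}=R^*-\sum_jr_j\,\mathbb E N^N_j .
$$

As in WY, ties between LP optimizers are broken lexicographically and ties between servers by index.

## 3 Algorithms for the Homogeneous Model

### 3.1 UCB with cumulative tracking

Let $N>J$, $T=N-J$, and $\bar\mu_j=(c_j-1)/T$. The policy computes targets $\boldsymbol q^n$ and maintains the deficits

$$
d^n_j=\sum_{s=J+1}^nq^s_j-(N^n_j-1),\qquad n\ge J .
$$

**Algorithm 1 (UCB-CT; WY, Algorithm 2).** Use each server once. Then, for $n=J+1,\dots,N$:

1. Let $C^n_j$ be the empirical mean of server $j$ plus $\sqrt{2\log N/N^{n-1}_j}$.
2. Let $\boldsymbol q^n$ maximize $\langle\boldsymbol q,\boldsymbol C^n\rangle$ over $\mathcal S(\bar{\boldsymbol\mu})$.
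3. Assign the task to a server $j_n$ maximizing $d^{n-1}_j+q^n_j$.

The scores in step 3 sum to one, and an exhausted server has score at most $T\bar\mu_j-(c_j-1)=0$. Hence $j_n$ is available.

For the analysis, label the servers so that $r_1\ge\dots\ge r_J$. Let $\widehat j$ be the largest $k\ge0$ with $\sum_{j\le k}\bar\mu_j\le1$, and let $\bar\delta=1-\sum_{j\le\widehat j}\bar\mu_j$. Then $\widehat j<J$, and

$$
\boldsymbol q^*=(\bar\mu_1,\dots,\bar\mu_{\widehat j},\bar\delta,0,\dots,0)\in\mathcal S(\bar{\boldsymbol\mu})
$$

vanishes beyond the index $\ell=\widehat j+\mathbb 1(\bar\delta>0)$. Put $h_J=\sum_{i=2}^J1/i$ and

$$
\Delta_j=r_{\min\{j-1,\ell\}}-r_j,\qquad j>\max\{\widehat j,1\}.
$$

**Theorem 1 (Gap-dependent regret).** *If $r_1>\dots>r_J$, then UCB-CT satisfies*

$$
\mathrm{Regret}(N,\boldsymbol r)\le J+Jh_J+\sum_{j>\max\{\widehat j,1\}}(r_1-r_j)\left(h_J+\frac{8\log N}{\Delta_j^2}\right)+\frac{2J}{N^2}.
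$$

**Theorem 2 (Worst-case regret).** *For every $\boldsymbol r\in[0,1]^J$, UCB-CT satisfies*

$$
\mathrm{Regret}(N,\boldsymbol r)\le J+2Jh_J+4\sqrt{2JN\log N}+\frac{2J}{N^2}.
$$

Both proofs bound the target mass that a server can receive while a better server is underused. They appear in Appendix A.

**Remark 1.** WY state Theorem 1 in three cases. In each case their $A_j(N)$ equals $h_J+\lceil8\log N/\Delta_j^2\rceil$, and its coefficients add up to $r_1-r_j$. Our statement is therefore theirs without the ceilings. Their worst-case bound is $J+Jh_J+4(h_J+2)\sqrt{2JN\log N}+2J/N^2$. It follows from Theorem 2 because $J\le\sqrt{2JN\log N}$.

### 3.2 Thompson sampling

Now let $\boldsymbol r$ be drawn from a known prior. In each round, the policy TS-PS (WY, Algorithm 3) samples a reward vector from the posterior and computes its optimizer $\boldsymbol p^n\in\mathcal S(\boldsymbol\mu)$. It draws a server from $\boldsymbol p^n$ and uses it if it is available. Otherwise it uses a server maximizing $np^n_j-N^{n-1}_j$.

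**Theorem 3.** *For every prior, TS-PS satisfies*

$$
\mathbb E\,\mathrm{Regret}(N,\boldsymbol r)\le\sqrt{2JN}+\frac{J-1}{2}\sqrt{JN}.
$$

This is the one-customer case of Theorem 4.

## 4 Systems with Heterogeneous Customers

Each of $M$ customers now submits one task per round. The capacities satisfy $\sum_jc_j>NM$, and $\mu_j=c_j/(NM)$. The matrix $\mathbf r=(r_j(m))$ is drawn from a known prior. Given $\mathbf r$, the rewards $X^n_j(m)$ are independent Bernoulli variables with means $r_j(m)$. The benchmark is

$$
\psi(M)=\max\left\{\frac NM\sum_m\langle\boldsymbol p(m),\boldsymbol r(m)\rangle:\ p_j(m)\ge0,\ \sum_jp_j(m)=1,\ \sum_mp_j(m)\le\mu_jM\right\}. \tag{2}
$$

Its selected optimizer $(\boldsymbol p^*(m))_m$ is a function of $\mathbf r$.

Let $j_n(m)$ be the server that processes customer $m$ in round $n$, and let $N^n_j(m)$ be the corresponding counts. The history $\mathcal H_n$ consists of the assignments and observed rewards through round $n$.

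**Algorithm 2 (TS-PS-Heterogeneous; WY, Algorithm 4).** In round $n$, using fresh randomness:

1. Sample a matrix from the posterior of $\mathbf r$ given $\mathcal H_{n-1}$. Let $(\boldsymbol p^n(m))_m$ be the optimizer of (2) for that matrix.
2. Draw independent *queries* $\widehat j_n(m)\sim\boldsymbol p^n(m)$.
3. For $m=1,\dots,M$ in turn, set $j_n(m)=\widehat j_n(m)$ if that server is available. Otherwise *repair* the task by sending it to an available server maximizing $np^n_j(m)-N^{n-1}_j(m)$. Observe only $X^n_{j_n(m)}(m)$.

An available server always exists because $\sum_jc_j>NM$. WY assume a product prior over customers. The likelihood also factors over customers, so step 1 is then their customer-by-customer sampling. We do not need this assumption.

**Theorem 4 (Main theorem).** *For every prior and all $N,M\ge1$, Algorithm 2 satisfies*

$$
\mathrm{BayesRegret}_M(N):=\mathbb E\left[\psi(M)-\frac1M\sum_{m,n}X^n_{j_n(m)}(m)\right]\le\sqrt{2JN}+\frac{J-1}{2}\sqrt{\frac{JN}{M}}.
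$$

*In particular, (1) holds.*

The proof, in Appendix B, follows the posterior mean of $\boldsymbol p^*(m)$. Regret in a round is charged either to a repair or to a movement of this mean. The square-root potential limits the total movement.

## 5 Conclusion

For Thompson sampling, hard capacities add at most the expected number of repairs per customer to the unconstrained bound $\sqrt{2JN}$, and that number can be bounded by counting. For UCB-CT, the two regret bounds are two uses of one estimate. We have not revisited the other results of WY, such as those on direct tracking and accelerated EM.

## References

M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson. A proportionate fair scheduling rule with good worst-case performance. In *SPAA*, 2003.

S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. In *NeurIPS*, 2013. arXiv:1304.5758.

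S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. arXiv:1902.00681, 2019.

R. Degenne, H. Shao, and W. Koolen. Structure adaptive algorithms for stochastic bandits. In *ICML*, 2020.

P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *STOC*, 1987.

K. J. Ferreira, D. Simchi-Levi, and H. Wang. Online network revenue management using Thompson sampling. *Operations Research*, 66(6):1586–1602, 2018.

B. Kveton, Z. Wen, A. Ashkan, and M. Valko. Learning to act greedily: Polymatroid semi-bandits. arXiv:1405.7752, 2014.

T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019. arXiv:1902.00470.

C. Qin, Z. Wen, X. Lu, and B. Van Roy. An analysis of ensemble sampling. In *NeurIPS*, 2022. arXiv:2203.01303.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4):1221–1243, 2014.

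D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016. arXiv:1403.5341.

Z. Wang and W. You. A multi-armed bandit approach to online resource allocation for service platforms. Manuscript, The Hong Kong University of Science and Technology.

# Appendix

## A Proofs for UCB-CT

Sums over $n$ in this appendix run from $J+1$ to $N$.

### A.1 Common preliminaries

**Lemma 1 (Tracking).** *For all $j$ and $n\ge J$, we have $d^n_j\le h_J$.*

*Proof.* We show by induction on $n$ that the average of $\boldsymbol d^n$ over any set $A$ of $k\ge1$ servers is at most $\theta_k=\sum_{i=k+1}^J1/i$. The lemma is the case $k=1$.

Initially $\boldsymbol d^J=\boldsymbol 0$. In round $n$ we add the probability vector $\boldsymbol q^n$ and then subtract one from a largest coordinate, $j_n$. If $j_n\in A$, the sum over $A$ does not increase. If $j_n\notin A$, the average of $\boldsymbol d^n$ over $A$ is at most the average of $\boldsymbol d^{n-1}+\boldsymbol q^n$ over $A\cup\{j_n\}$. This is at most $\theta_{k+1}+1/(k+1)=\theta_k$. ∎

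Let $y_n=\max\{r_i:q^n_i<q^*_i\}$ be the best mean among the underused servers, with $y_n=0$ if there are none. Define

$$
g^n_j=(y_n-r_j)^+\,\mathbb 1(q^n_j>q^*_j),\qquad\Gamma=\sum_{n,j}q^n_jg^n_j\in[0,N].
$$

**Lemma 2 (Regret decomposition).** $\mathrm{Regret}(N,\boldsymbol r)\le J+Jh_J+\mathbb E\Gamma$.

*Proof.* With $\lambda=r_{\widehat j+1}$, the capacity constraints give

$$
R^*\le N\lambda+\sum_{j\le\widehat j}c_j(r_j-\lambda)=T\langle\boldsymbol q^*,\boldsymbol r\rangle+\sum_j\max\{r_j,\lambda\}\le T\langle\boldsymbol q^*,\boldsymbol r\rangle+J.
$$

By Lemma 1, $\sum_jr_jN^N_j\ge\sum_n\langle\boldsymbol q^n,\boldsymbol r\rangle-Jh_J$. Finally,

$$
\langle\boldsymbol q^*-\boldsymbol q^n,\boldsymbol r\rangle=\sum_j(q^n_j-q^*_j)(y_n-r_j)\le\sum_jq^n_jg^n_j,
$$

because the terms with $q^n_j\le q^*_j$ are nonpositive. Sum over $n$ and combine the three inequalities. ∎

Hoeffding's inequality states that the average of $s$ independent Bernoulli$(r)$ variables differs from $r$ by more than $x$ with probability at most $2e^{-2sx^2}$. Regard the successive rewards of each server as an i.i.d. sequence, take $x=\sqrt{2\log N/s}$, and sum over $j\le J$ and $s\le N$. It follows that the event

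$$
\mathcal E=\left\{0\le C^n_j-r_j\le\sqrt{8\log N/N^{n-1}_j}\ \text{ for all }j\text{ and }n>J\right\}
$$

fails with probability at most $2J/N^3$. Its complement contributes at most $2J/N^2$ to $\mathbb E\Gamma$, so it remains to bound $\Gamma$ on $\mathcal E$.

**Lemma 3 (Misplaced target mass).** *On $\mathcal E$, for every $j$ and $x>0$,*

$$
F_j(x):=\sum_nq^n_j\,\mathbb 1(g^n_j\ge x)\le h_J+\frac{8\log N}{x^2}.
$$

*Proof.* Let $n$ be the last round with $g^n_j\ge x$; if there is none, $F_j(x)=0$. Then $q^n_j>0$, and some $i$ has $q^n_i<q^*_i\le\bar\mu_i$ and $r_i\ge r_j+x$. Moving a little mass from $j$ to $i$ is feasible, so optimality of $\boldsymbol q^n$ gives

$$
C^n_j\ge C^n_i\ge r_i\ge r_j+x.
$$

On $\mathcal E$ this forces $N^{n-1}_j\le8\log N/x^2$. By Lemma 1,

$$
F_j(x)\le\sum_{s=J+1}^nq^s_j=d^n_j+N^n_j-1\le h_J+N^{n-1}_j.\qquad∎
$$

### A.2 Gap-dependent and worst-case analysis

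*Proof of Theorem 1.* Suppose $g^n_j>0$. Then $q^*_j<\bar\mu_j$, so $j>\widehat j$. Also $y_n=r_i$ for some $i$ with $r_i>r_j$ and $q^*_i>0$, so $1\le i\le\min\{j-1,\ell\}$. Thus $j>\max\{\widehat j,1\}$ and $\Delta_j\le g^n_j\le r_1-r_j$. Consequently

$$
\Gamma\le\sum_{j>\max\{\widehat j,1\}}(r_1-r_j)F_j(\Delta_j).
$$

Apply Lemmas 3 and 2. ∎

*Proof of Theorem 2.* We always have $\sum_jF_j(x)\le N$. On $\mathcal E$, Lemma 3 therefore gives

$$
\Gamma=\int_0^1\sum_jF_j(x)\,dx\le Jh_J+\int_0^\infty\min\left\{N,\frac{8J\log N}{x^2}\right\}dx=Jh_J+4\sqrt{2JN\log N}.
$$

Apply Lemma 2. ∎

## B Proofs for Thompson Sampling

### B.1 One observation

In the next lemma, $P$ stands for a server's optimal share, $X$ for its reward, and $I$ for the indicator that it is used.

**Lemma 4.** *Let $P,X\in[0,1]$ and $I\in\{0,1\}$ be random variables, with $I$ independent of $(P,X)$. Let $\mathcal G$ be a $\sigma$-field for which $I$ and $IX$ are measurable. Put $a=\mathbb EI$, $\pi=\mathbb EP$, and $\pi'=\mathbb E[P\mid\mathcal G]$. Then*

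$$
\mathbb E[(P-I)X]\le(\pi-a)^++\sqrt{2\sqrt\pi\left(\sqrt\pi-\mathbb E\sqrt{\pi'}\right)}.
$$

*Proof.* Call the last term $\eta$. Since $\mathbb E\pi'=\pi$, we have $\eta^2=\mathbb E(\sqrt{\pi'}-\sqrt\pi)^2$. By independence, and then by conditioning on $\mathcal G$,

$$
a\operatorname{Cov}(P,X)=\mathbb E\left[I(X-\tfrac12)(P-\pi)\right]=\mathbb E\left[I(X-\tfrac12)(\pi'-\pi)\right]\le\tfrac12\,\mathbb E\left[I\,|\pi'-\pi|\right].
$$

Now $|\pi'-\pi|\le|\sqrt{\pi'}-\sqrt\pi|\,\sqrt{2(\pi'+\pi)}$ and $\mathbb E[I\pi']=\mathbb E[IP]=a\pi$. Cauchy–Schwarz therefore gives

$$
a\operatorname{Cov}(P,X)\le\tfrac12\,\eta\sqrt{4a\pi}\le\eta b,\qquad\text{where }b=\max\{a,\pi\}.
$$

If $b=0$, then $P=I=0$ almost surely and the claim is trivial. Otherwise, using $\mathbb E[PX]\le\pi\le b$,

$$
\begin{aligned}
\mathbb E[(P-I)X]&=\left(1-\frac ab\right)\mathbb E[PX]+\frac ab\left(\mathbb E[PX]-b\,\mathbb EX\right)\\
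&\le(b-a)+\frac ab\operatorname{Cov}(P,X)\le(\pi-a)^++\eta.\qquad∎
\end{aligned}
$$

### B.2 Counting repairs

The inequality $D\le(J-1)W$ below and the use of second moments to bound $W$ are from WY. The counting argument replaces their flow decomposition.

**Lemma 5.** *The total number $D$ of repaired tasks satisfies $\mathbb ED\le\frac{J-1}{2}\sqrt{JNM}$.*

*Proof.* Let $K_j$ be the total number of queries to $j$, and let $W=\sum_j(K_j-c_j)^+$. Suppose server $k$ receives $D_k\ge1$ repaired tasks. Let $A$ be the set of servers exhausted just before it receives the last of them, so that $k\notin A$.

Every task repaired up to and including that moment queried a server in $A$. Hence the $D_k$ tasks repaired to $k$ all queried $A$. So did the $\sum_{j\in A}c_j$ tasks already served in $A$, whether repaired or not. The two groups are disjoint, and therefore

$$
D_k\le\sum_{j\in A}(K_j-c_j)\le W.
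$$

If any repair occurs, the first server to be exhausted receives no repaired task. Thus $D\le(J-1)W$.

Let $Z_j=K_j-\sum_{n,m}p^n_j(m)$. The constraints in (2) give $K_j-c_j\le Z_j$. The variable $Z_j$ is the sum of the martingale differences $\mathbb 1(\widehat j_n(m)=j)-p^n_j(m)$, whose conditional variances are at most $p^n_j(m)$. Hence $\mathbb EZ_j=0$ and $\sum_j\mathbb EZ_j^2\le NM$, so

$$
\mathbb EW\le\sum_j\mathbb EZ_j^+=\tfrac12\sum_j\mathbb E|Z_j|\le\tfrac12\sqrt{JNM}.\qquad∎
$$

### B.3 Proof of the Bayesian regret bounds

*Proof of Theorem 4.* Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal H_{n-1}$. Fix a customer $m$, and set

$$
\pi^n_j=\mathbb E_n\,p^*_j(m),\qquad a^n_j=\mathbb P_n(j_n(m)=j).
$$

The sampled matrix has the same conditional law as $\mathbf r$, so $\mathbb P_n(\widehat j_n(m)=j)=\pi^n_j$. It follows that

$$
(\pi^n_j-a^n_j)^+\le\mathbb P_n\left(\widehat j_n(m)=j,\ j_n(m)\ne j\right). \tag{3}
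$$

All assignments in round $n$, repairs included, are determined by $\mathcal H_{n-1}$ and the fresh randomness of that round. They use none of that round's rewards. Given $\mathcal H_{n-1}$, the server $j_n(m)$ is therefore independent of the pair formed by $\mathbf r$ and the round-$n$ rewards. So Lemma 4 applies under $\mathbb P_n$ with

$$
P=p^*_j(m),\qquad X=X^n_j(m),\qquad I=\mathbb 1(j_n(m)=j),\qquad\mathcal G=\sigma(\mathcal H_n).
$$

Here $\pi'=\pi^{n+1}_j$ and $\mathbb E_n[PX]=\mathbb E_n[p^*_j(m)r_j(m)]$. Let $D(m)$ count the repaired tasks of customer $m$. Summing over $j$ and $n$, taking expectations, and using (3), we obtain

$$
\mathbb E\left[N\langle\boldsymbol p^*(m),\boldsymbol r(m)\rangle-\sum_nX^n_{j_n(m)}(m)\right]\le\mathbb ED(m)+\mathbb E\sum_{n,j}\sqrt{2\sqrt{\pi^n_j}\left(\sqrt{\pi^n_j}-\mathbb E_n\sqrt{\pi^{n+1}_j}\right)}.
$$

Each difference under the root is nonnegative by Jensen's inequality. By Cauchy–Schwarz, the last term is at most

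$$
\left(2\,\mathbb E\sum_{n,j}\sqrt{\pi^n_j}\right)^{1/2}\left(\mathbb E\sum_{n,j}\left(\sqrt{\pi^n_j}-\sqrt{\pi^{n+1}_j}\right)\right)^{1/2}\le\left(2N\sqrt J\right)^{1/2}\left(\sqrt J\right)^{1/2}=\sqrt{2JN}.
$$

Here the second sum telescopes, and $\sum_j\sqrt{\pi^n_j}\le\sqrt J$ because $\boldsymbol\pi^n$ is a probability vector. Averaging over $m$ gives

$$
\mathrm{BayesRegret}_M(N)\le\sqrt{2JN}+\frac{\mathbb ED}{M},
$$

and Lemma 5 completes the proof. ∎

*Proof of Theorem 3.* The scores $np^n_j-N^{n-1}_j$ sum to one and are nonpositive at exhausted servers, so every maximizer is available. TS-PS is thus Algorithm 2 with $M=1$. Since $\psi(1)=R^*$, Theorem 4 applies. ∎
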